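\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inp}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\alg}[1]{{\small\sf #1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Adaptive-Norm Broximal Point Method:\\ A Universal Law for Geometric Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Broximal Point Method (\alg{BPM}) repeatedly minimizes a convex function over a ball of radius $t$ around the current iterate. With Euclidean balls, it reaches an exact minimizer from distance $R$ in $\lceil (R/t)^2\rceil$ steps. With other norms, this guarantee can fail. Gruntkowska and Richt\'arik proposed to choose the norm subject to a constraint on the volume of the ball, and showed that one step then suffices if the solution is known. We determine what such geometric preconditioning achieves when the solution is unknown. For \emph{every} norm on $\R^d$, $d\ge2$, if the ball may be reshaped at each step without increasing its volume, the optimal deterministic number of steps is
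\[
\Theta\left(d\log\left(1+\frac{R^2}{d\,t^2}\right)\right),
\]
with absolute constants. In particular, the dimension-free bound $O(R^2/t^2)$ can be recovered in every geometry. The optimal method builds its balls from centroid bodies, and its analysis uses the solution of Bourgain's slicing problem. Non-Euclidean balls are necessary: in the $\ell_1$ geometry and high dimension, adaptively chosen ellipsoids need $\Theta(\sqrt d\,R/t)$ steps. Finally, randomization with freely chosen centers gives an exponential speed-up, to the optimal order $\log(2R/t)$ in the Euclidean, $\ell_\infty$ and spectral geometries.
\end{abstract}

\section{Introduction}

Choosing a norm has become part of designing an optimizer. Methods such as \alg{Muon} \citep{muon} and \alg{Scion} \citep{scion} minimize a linear model of the loss over a ball whose shape is meant to fit the problem. The Broximal Point Method (\alg{BPM}) \citep{bpm} idealizes this step by minimizing the objective itself over the ball. With no model error left, it isolates the effect of the geometry.

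Euclidean \alg{BPM} is a \emph{direct} method. Started within distance $R$ of a minimizer and run with radius $t$, it finds an exact minimizer in $\lceil(R/t)^2\rceil$ steps, whatever the dimension and the convex objective. Gruntkowska and Richt\'arik \citep{nbpm} carried the function value and gradient estimates over to arbitrary norms. They also showed that the distance to the solution can then increase, and obtained the termination bound only for norms that come from an inner product.

The same paper suggests treating the norm as a design variable, and comparing balls of equal \emph{volume} \citep[Section 3.2.2]{nbpm}. The authors call this \emph{geometric preconditioning}. They illustrate it by stretching an ellipsoid of prescribed volume until it touches a minimizer. That construction needs to know the minimizer, which leaves the algorithmic question open:
\begin{center}
\emph{How many steps does \alg{BPM} need if it has to learn its own geometry under a volume budget?}
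\end{center}

We answer this question up to absolute constants, for every dimension $d\ge 2$, every budget, and every norm in which $R$ and $t$ are measured. The answer does not depend on that norm, and it is never worse than the Euclidean bound $O(R^2/t^2)$. We then show that no sequence of linear preconditioners achieves it in general. This gives a precise form to the suggestion in \citep{nbpm} that norm selection is more powerful than classical preconditioning.

\subsection{Outline}

Section~\ref{sec:found} sets up the problem. Section~\ref{sec:main} presents the method and the main result, Theorem~\ref{thm:main}, followed by the results on ellipsoids (Theorem~\ref{thm:ell}) and randomization (Theorem~\ref{thm:rand}). Section~\ref{sec:related} discusses related work, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

\section{Conceptual Foundations}\label{sec:found}

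Let $d\ge2$. Equip $\R^d$ with an arbitrary \emph{reference norm} $\norm{\cdot}$, with dual norm $\norm{\cdot}_\star$ and closed balls $\cB(x,t)$. We consider
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}f(x),
\end{equation}
where $f:\R^d\to\R\cup\{+\infty\}$ is proper, closed and convex, with solution set $\cX_\star$ and optimal value $f_\star$. We are given $x_0\in\dom f$ and numbers $0<t\le R$, and we set
\[
K:=\cB(x_0,R),\qquad V:=\vol\cB(x_0,t),\qquad \rho:=\frac Rt=\left(\frac{\vol K}{V}\right)^{1/d}.
\]
The only further information about $f$ is that $K$ contains a minimizer $x_\star$. The number $V$ is the \emph{volume budget}.

A convex body is a compact convex set with nonempty interior. It is \emph{symmetric} if it equals its negative, and \emph{smooth} if it has a unique supporting hyperplane at each boundary point. The support function of a set $B$ is $h_B(g):=\sup_{z\in B}\inp gz$. Logarithms are natural. The letters $c,C$, with or without subscripts, denote positive absolute constants.

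\subsection{From a Fixed Norm to a Volume Budget}

Symmetric convex bodies are exactly the unit balls of norms. Hence \alg{BPM} with a changing norm takes the form
\begin{equation}\label{eq:bpm}
x_{k+1}\in\argmin\{f(z):z\in x_k+B_k\},\qquad \vol B_k\le V,
\end{equation}
where $B_k$ is a symmetric convex body. The choice $B_k\equiv\cB(0,t)$ is the method of \citep{nbpm}. We prove our deterministic upper bounds for a narrow class of algorithms, and the lower bounds for a much wider one.

\begin{itemize}
\item A \textbf{norm rule} runs \eqref{eq:bpm}, choosing $B_k$ as a function of $x_0,\dots,x_k$. It sees no function values or subgradients. It may stop, after which its iterates are constant. It \emph{solves \eqref{eq:problem} in $N$ steps} if $x_N\in\cX_\star$ for every $f$ as above and every choice of minimizers in \eqref{eq:bpm}.
\item A \textbf{region method} is a deterministic algorithm that adaptively queries nonempty compact convex sets $Q$ of volume at most $V$, placed anywhere, and is shown the whole restriction $f|_Q$. It then outputs an arbitrary point. It \emph{solves \eqref{eq:problem}} if this point is a minimizer for every $f$ as above.
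\end{itemize}
A region method can simulate any norm rule.

\begin{remark}\label{rem:fixed}
If only balls of radius $t$ in the reference norm are allowed, no dimension-free bound holds in general, even with free centers. Take the $\ell_\infty$ norm, $x_0=0$ and any $t<R$. The $k$th ball misses one of the half-spaces $\{z:z_k\ge R\}$ and $\{z:z_k\le-R\}$, and $d$ half-spaces chosen in this way share a vertex of $K$. By Lemma~\ref{lem:realize}, at least $d$ queries are needed. Applied to diagonal entries, the same argument gives $n$ queries for the spectral norm on $n\times n$ matrices.
\end{remark}

\section{Beyond a Fixed Geometry}\label{sec:main}

\subsection{Choosing the Ball: Lessons from Convex Geometry}

Suppose we know that $x_\star$ lies in a convex body $P$. A step that does not solve the problem produces a half-space that contains $x_\star$ and avoids the interior of the ball. We therefore want a ball of small volume such that every half-space avoiding it contains very little of $P$.

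Let $X$ be uniform on $P$, and let $b=\E X$ be the centroid. For $p\ge1$, the \emph{$L_p$-centroid body} $Z_p(P)$ is the symmetric convex body with support function
\[
h_{Z_p(P)}(g):=\left(\E|\inp g{X-b}|^p\right)^{1/p}.
\]
By Markov's inequality, a half-space avoiding the interior of $b+eZ_p(P)$ contains at most a fraction $e^{-p}$ of $P$. On the other hand, for $p\le d$ the ratio $(\vol Z_p(P)/\vol P)^{1/d}$ is of order $\sqrt{p/d}$ for every $P$ (Fact~\ref{fact:zp}). When $\rho^2\ll d$, the budget therefore allows $p$ of order $d/\rho^2$. About $\rho^2$ steps halve $(\vol P)^{1/d}$, and each further halving is four times cheaper.

The obstacle is that \eqref{eq:bpm} centers its ball at $x_k$, which may be far from $b$ and even outside $K$. We add to the ball a segment pointing towards $b$, and cap its length. Every step then either gives the desired cut or pulls the iterate back towards $K$.

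\subsection{Adaptive-Norm BPM}\label{sec:alg}

Set $P_0=\cB(x_0,2R)$. At iteration $k$, let $b_k$ be the centroid of $P_k$, and put
\[
v_k:=b_k-x_k,\qquad \lambda_k:=\min\{1,\,41R/\norm{v_k}\}\quad(\lambda_k:=1\text{ if }v_k=0).
\]
\begin{enumerate}
\item \textbf{Finish if possible.} If $(P_k-P_k)+[-v_k,v_k]$ has volume at most $V$, take it as $B_k$, perform \eqref{eq:bpm}, and stop.
\item \textbf{Otherwise, design the ball.} Set
\[
B_k:=D_k+\lambda_k[-v_k,v_k],
\]
where $D_k=eZ_p(P_k)$ and $p$ is the largest integer in $[2,d]$ for which $\vol B_k\le V$. If there is no such $p$, take $D_k=sZ_2(P_k)$ with $s\in(0,e)$ chosen so that $\vol B_k=V$.
\item \textbf{Step and cut.} Perform \eqref{eq:bpm}. Let $H_k$ be the closed half-space that touches $x_k+B_k$ at $x_{k+1}$ and avoids its interior. Set $P_{k+1}:=P_k\cap H_k$.
\end{enumerate}
The number $s$ exists because a segment has volume zero when $d\ge2$. The body in step 2 is smooth, so $H_k$ is determined by $x_{k+1}$. The method also stops if $x_{k+1}$ is interior to the ball or $P_{k+1}$ has empty interior. This happens only at a minimizer (Lemmas~\ref{lem:cut} and~\ref{lem:local}).

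\subsubsection{Theoretical Guarantees}

Our main result is that this method is optimal in every geometry.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for every $d\ge2$, every reference norm and every $\rho=R/t\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Adaptive-Norm \alg{BPM} solves \eqref{eq:problem} in at most $C\,d\log(1+\rho^2/d)\le C\rho^2$ steps.
\item Every region method that solves \eqref{eq:problem} makes at least $c\,d\log(1+\rho^2/d)$ queries in the worst case. This holds even for real-valued piecewise linear $f$ with $f_\star=0$.
\end{enumerate}
\end{theorem}

Part (ii) holds for each reference norm separately. Under a volume budget, the $\ell_1$, Euclidean, $\ell_\infty$ and spectral geometries, and all layer-wise products of them, are therefore equally hard.

There are two regimes. For $d\ge\rho^2$, the complexity is $\Theta(\rho^2)$. Here geometric preconditioning removes the dimension dependence of Remark~\ref{rem:fixed}. If the reference norm is already Euclidean, plain \alg{BPM} is optimal up to a constant among all deterministic choices of convex regions. For $\rho^2\ge 2d$, the complexity is $\Theta(d\log(\rho^2/d))$, which is only logarithmic in $R/t$.

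\subsubsection{Why Non-Euclidean Norms Matter: Ellipsoids Are Not Enough}

Classical preconditioning uses norms $\sqrt{x^\top\mathbf X_kx}$ with $\mathbf X_k$ positive definite, whose balls are ellipsoids. Ellipsoids suffice when $x_\star$ is known \citep{nbpm}. When it is unknown, they can be slower by a power of the dimension.

\begin{theorem}\label{thm:ell}
There are absolute constants $c,C>0$ such that the following holds for all $d\ge2$ and $\rho\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If $\rho\le c\sqrt d$, then for every reference norm some norm rule that uses only ellipsoids solves \eqref{eq:problem} in at most $C\rho\sqrt d$ steps.
\item For the $\ell_1$ reference norm, every region method that solves \eqref{eq:problem} and queries only ellipsoids makes at least $c\min\{\rho\sqrt d,\ d/\log d\}$ queries in the worst case.
\end{enumerate}
\end{theorem}

For example, take the $\ell_1$ norm, $t=R/2$ and $d\to\infty$. General norms need $O(1)$ steps, while the best adaptive sequence of preconditioning matrices needs $\Theta(\sqrt d)$.

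\subsubsection{Why Determinism Matters: Random Geometry}

A \emph{randomized ball method} queries norm balls of volume at most $V$ with arbitrary centers, chosen adaptively and at random. For each ball it receives a minimizer of $f$ over that ball and the minimal value. It \emph{succeeds} if it outputs a point of $\cX_\star$ with probability at least $2/3$, for every real-valued convex $f$ with a minimizer in $K$, however ties between minimizers are broken.

Let $\kappa:=(\vol\mathcal E/\vol K)^{1/d}$, where $\mathcal E$ is the ellipsoid of least volume containing $K$. John's theorem gives $\kappa\le\sqrt d$. Standard volume estimates give $\kappa=O(1)$ for the Euclidean, $\ell_\infty$ and spectral norms.

\begin{theorem}\label{thm:rand}
For every $d\ge 2$, every reference norm and every $\rho\ge1$, the least number $N$ of queries with which a randomized ball method succeeds satisfies
\[
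c\log(2\rho)\le N\le C\log(2\kappa\rho).
\]
\end{theorem}

The bounds match when $\kappa=O(1)$, and for every norm when $\rho\ge\sqrt d$. In the first case, with $d\ge\rho^2$, the deterministic complexity is exponential in the randomized one.

\section{Related Work}\label{sec:related}

\paragraph{Broximal Methods.}
The Euclidean iteration appears in \citep[Appendix A]{carmon}, and its termination bound is due to \citep{bpm}. Richt\'arik and Li \citep{sharper} show that $\rho^2$ is asymptotically sharp for that iteration, and that it takes $O_d(\rho)$ steps in fixed dimension. Theorem~\ref{thm:main}(ii) extends the quadratic lower bound, up to a constant, to all deterministic algorithms, convex shapes and reference norms. The closest work is \citep{nbpm}, from which we take the non-Euclidean method and the volume constraint. Richt\'arik and Qian \citep{broxgd} analyze the linearized method in a fixed general norm.

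\paragraph{Ball Oracles.}
Carmon et al.\ \citep{carmon} show that $\widetilde O(\rho^{2/3})$ Euclidean ball queries give an approximate minimizer, and that the exponent is optimal. Extensions to $\ell_p$ and other norms appear in \citep{adil,contreras}. These works fix the norm and concern approximate minimization. We know of no earlier complexity bounds for balls reshaped under a volume constraint.

\paragraph{Cutting-Plane Methods.}
Our method descends from the center of gravity method of Levin \citep{levin} and Newman \citep{newman}, and the deterministic lower bounds use resisting oracles in the sense of Nemirovski and Yudin \citep{ny}. A central cut shrinks the volume by a constant factor, which gives bounds proportional to $d$. A dimension-free bound requires cuts that shrink it by a factor exponential in $d$.

\paragraph{Centroid Bodies.}
The volume estimates we use are due to Lutwak, Yang and Zhang \citep{lyz} and Paouris \citep{paouris}. They match because of the slicing theorem of Klartag and Lehec \citep{kl}, which builds on a bound of Guan \citep{guan}. The correspondence between $Z_p(P)$ and half-spaces of measure $e^{-p}$ is known from the theory of floating bodies \citep{pw}, and Lemma~\ref{lem:escape} is a version of it.

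\section{Conclusion}\label{sec:concl}

The termination bound of Euclidean \alg{BPM} is available in every geometry once the ball may change shape at fixed volume. In high dimension it is the best deterministic bound, and attaining it can require balls that are not ellipsoids.

These results count oracle calls. We make no claim about the cost of computing centroid bodies or solving the subproblems, and a ball of small volume can still pose a hard subproblem. Two questions about randomization remain open: whether $\kappa$ is needed in Theorem~\ref{thm:rand}, and whether the speed-up persists when every ball must be centered at the current iterate.

\newpage
\appendix
\section*{APPENDIX}

\section{Useful Facts and Lemmas}

After translating and scaling, we assume throughout that $x_0=0$ and $R=1$. Thus $K$ is the unit ball of the reference norm. We write $\pi_F$ for the orthogonal projection onto a subspace $F$, and $\norm Y_{L_p}=(\E|Y|^p)^{1/p}$.

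\begin{fact}[Volume of centroid bodies]\label{fact:zp}
There are absolute constants $0<c_*\le1\le C_*$ such that, for every convex body $P\subset\R^d$ and $1\le p\le d$,
\[
c_*\sqrt{p/d}\ \le\ \left(\frac{\vol Z_p(P)}{\vol P}\right)^{1/d}\le\ C_*\sqrt{p/d}.
\]
\end{fact}
The lower bound follows from \citep{lyz}. The upper bound is proved in \citep{paouris} with an extra factor, the isotropic constant of $P$. See \citep[Section 5.1]{bgvv} for both statements. By \citep{kl}, the isotropic constant is bounded by an absolute constant.

\begin{fact}[Convex bodies]\label{fact:body}
Let $P\subset\R^d$ be a convex body with centroid $b$.
\begin{enumerate}[label=(\alph*)]
\item A half-space not containing $b$ contains at most a fraction $1-1/e$ of the volume of $P$ \citep{grunbaum}.
\item $P\subseteq b+(d+1)Z_2(P)$ \citep{kls}.
\item $\vol(P-P)\le4^d\vol P$ \citep{rs}. This also holds for compact convex sets with empty interior.
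\end{enumerate}
\end{fact}

\begin{fact}[Log-concave variables]\label{fact:lc}
Let $Y$ be a real random variable with a log-concave density, such as a nonconstant affine function of a uniform point in a convex body.
\begin{enumerate}[label=(\alph*)]
\item $\norm Y_{L_{2p}}\le\beta\norm Y_{L_p}$ for all $p\ge1$, where $\beta\ge1$ is an absolute constant \citep[Section 2.4]{bgvv}.
\item If $\E Y=0$ and $\E Y^2=1$, then the density of $Y$ is at most $1$, and $\Prob(|Y|\ge s)\le e^{1-s}$ for $s\ge1$ \citep[Section 5]{lv}.
\end{enumerate}
\end{fact}

The definition of $Z_p(P)$ and Fact~\ref{fact:body}(b) give, for $p\ge2$,
\begin{equation}\label{eq:incl}
Z_2(P)\subseteq Z_p(P)\subseteq P-P\subseteq2(d+1)Z_2(P).
\end{equation}
For $p\ge2$ the body $Z_p(P)$ is smooth, since its support function is a strictly convex norm. The sum of a smooth body $D$ and a segment is also smooth: an outer normal of the sum at $y+w$, with $y\in D$ and $w$ in the segment, is an outer normal of $D$ at $y$.

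\begin{lemma}[Adding a segment]\label{lem:segment}
If $D$ is a symmetric convex body and $v\in aD$ with $a>0$, then $\vol(D+[-v,v])\le(1+ad)\vol D$.
\end{lemma}
\begin{proof}
Let $v\ne0$, and let $S$ be the $(d-1)$-dimensional volume of $\pi_{v^\perp}D$. Adding the segment increases the volume by $2\norm v_2S$. The Steiner symmetral of $D$ about $v^\perp$ contains the double cone with base $\pi_{v^\perp}D$ and apexes $\pm v/a$. Hence $\vol D\ge2\norm v_2S/(ad)$.
\end{proof}

The next lemma is the optimality condition used in \citep[Appendix A]{nbpm}.

\begin{lemma}[A step gives a cut]\label{lem:cut}
If $x_{k+1}\notin\cX_\star$ in \eqref{eq:bpm}, there is a nonzero $g\in\partial f(x_{k+1})$ with $\inp g{x_{k+1}-x_k}=-h_{B_k}(g)$. The half-space
\begin{equation}\label{eq:cut}
H_k=\{z:\inp g{z-x_k}\le-h_{B_k}(g)\}
\end{equation}
contains all iterates $x_j$ with $j>k$, and has $x_\star$ in its interior. If $B_k$ is smooth, $H_k$ is determined by $x_k$, $B_k$ and $x_{k+1}$.
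\end{lemma}
\begin{proof}
Each ball contains its center, so the values $f(x_k)$ do not increase. Hence $x_k$ lies in $\dom f$ and in the interior of $x_k+B_k$. The subdifferential sum rule gives $g\in\partial f(x_{k+1})$ with $-g$ in the normal cone of $x_k+B_k$ at $x_{k+1}$. It is nonzero because $x_{k+1}$ is not optimal. The claims about $x_j$ and $x_\star$ follow from $\inp g{z-x_{k+1}}\le f(z)-f(x_{k+1})$. For a smooth body, the normal direction is unique.
\end{proof}

\begin{lemma}[Localization]\label{lem:local}
Run \eqref{eq:bpm} with $P_0=2K$ and $P_{j+1}=P_j\cap H_j$. If $x_k\notin\cX_\star$, then $P_k$ is a convex body containing $x_\star$, and its centroid $b_k$ satisfies
\[
b_k-x_k\in(2+\norm{x_k})(P_k-P_k).
\]
\end{lemma}
\begin{proof}
None of $x_0,\dots,x_k$ is optimal, so $x_\star$ is interior to $P_k$ by Lemma~\ref{lem:cut}. Both $x_\star$ and $x_k$ lie in $H_0,\dots,H_{k-1}$. The point $x_\star+(x_k-x_\star)/(1+\norm{x_k})$ lies between them and has norm at most $2$, so it belongs to $P_k$. Thus $x_\star-x_k\in(1+\norm{x_k})(P_k-P_k)$. Now add $b_k-x_\star\in P_k-P_k$.
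\end{proof}

\begin{lemma}[From half-spaces to a hard function]\label{lem:realize}
Sets $Q_1,\dots,Q_n$ are presented one at a time, each an allowed query or a single point. Suppose that an adversary can always answer $Q_k$ with a closed half-space $H_k$ disjoint from it, so that $K\cap H_1\cap\dots\cap H_n\ne\emptyset$. Then every region method that uses only allowed queries and solves \eqref{eq:problem} needs at least $n$ queries, even for real-valued piecewise linear $f$ with $f_\star=0$.
\end{lemma}
\begin{proof}
Consider a method with $n-1$ queries, and let $Q_n$ consist of its output. Write $H_k=\{\ell_k\le0\}$ with $\ell_k$ affine, so that $\ell_k>0$ on $Q_k$. Set $f_0=0$ and $f_k=\max\{f_{k-1},w_k\ell_k\}$, and answer the $k$th query with $f_k|_{Q_k}$. Here $w_k>0$ is chosen so small that $w_k\ell_k<f_{k-1}$ on $Q_1\cup\dots\cup Q_{k-1}$. This is possible because $f_{k-1}$ is continuous and positive on that compact set.

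Then $f_n=f_k$ on $Q_k$, so all answers are correct for $f=f_n$. This function is nonnegative, vanishes on $K\cap H_1\cap\dots\cap H_n$, and is positive at the output.
\end{proof}

Every method, randomized or not, needs at least one query, since different objectives can have different unique minimizers in $K$. We use this to absorb rounding in the lower bounds.

\section{Proof of the Main Theorem}

Both parts use the potential
\[
\Phi(u):=d\log(1+u/d),\qquad u>0.
\]
Its derivative with respect to $\log u$ is
\begin{equation}\label{eq:phi}
u\Phi'(u)=\left(\frac1u+\frac1d\right)^{-1},
\end{equation}
which increases with $u$. Moreover $\Phi(u)\le u$. For $a\ge1$ we have both $\Phi(au)\le a\Phi(u)$ and $\Phi(au)\le\Phi(u)+d\log a$.

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix $N\ge1$ with $x_N\notin\cX_\star$. We show that $N\le C\Phi(\rho^2)$. None of $x_0,\dots,x_N$ is optimal. The finishing ball, centered at $x_k$, contains $P_k$ and hence $x_\star$. So it is not used at any iteration $k<N$.

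\emph{Step 1: at least a third of the iterations give deep cuts.}
Let $g$ be the vector from Lemma~\ref{lem:cut} at iteration $k<N$. By \eqref{eq:cut}, every $z\in H_k$ satisfies
\[
\inp g{z-b_k}\le-h_{D_k}(g)-\lambda_k|\inp g{v_k}|-\inp g{v_k}.
\]
Call the iteration \emph{deep} if $\lambda_k=1$ or $\inp g{v_k}\ge0$. In that case
\begin{equation}\label{eq:deep}
P_{k+1}\subseteq\{z\in P_k:\inp g{z-b_k}\le-h_{D_k}(g)\}.
\end{equation}

By \eqref{eq:incl}, $D_k\subseteq4eK\subseteq11K$. Since $\lambda_k\norm{v_k}\le41$, every iteration satisfies $\norm{x_{k+1}}\le\norm{x_k}+52$.

If the iteration is not deep, then $\lambda_k\norm{v_k}=41$ and $\inp g{v_k}<0$. The vector $x_{k+1}-x_k$ minimizes $\inp g\cdot$ over $D_k+\lambda_k[-v_k,v_k]$, so it lies in $D_k+\lambda_kv_k$. Thus $x_{k+1}\in b_k-(1-\lambda_k)v_k+D_k$. Using $\norm{b_k}\le2$ and $\norm{v_k}\le\norm{x_k}+2$, we get
\[
\norm{x_{k+1}}\le2+(\norm{v_k}-41)+11\le\norm{x_k}-26.
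\]
As $x_0=0$, there are at most twice as many such iterations as deep ones. Hence at least $N/3$ iterations are deep. Also, $\norm{x_k}\le52k$.

\emph{Step 2: the segment costs little volume.}
For $k<N$, Lemma~\ref{lem:local} and \eqref{eq:incl} give
\[
v_k\in52N(P_k-P_k)\subseteq39N(d+1)\,eZ_p(P_k),\qquad p\ge2.
\]
By Lemma~\ref{lem:segment}, adding $[-v_k,v_k]$ to $P_k-P_k$ or to $eZ_p(P_k)$ multiplies the volume by at most $60d^2N\le16^dN$. Define
\[
u_k:=C_0^2\left(\frac{N\vol P_k}{V}\right)^{2/d},\qquad C_0:=16\max\{4,eC_*\}.
\]
By Fact~\ref{fact:body}(c), the finishing ball fits the budget if $u_k\le1$. Therefore $u_k>1$ for all $k<N$. By Fact~\ref{fact:zp}, an integer $p\in[2,d]$ fits the budget whenever $pu_k\le d$.

\emph{Step 3: each deep cut lowers the potential by a constant.}
We claim that a deep iteration satisfies
\begin{equation}\label{eq:drop}
\log u_k-\log u_{k+1}\ge\delta_k:=\frac14\left(\frac1{u_k}+\frac1d\right).
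\end{equation}
If $u_k>d/2$, then by \eqref{eq:deep} and Fact~\ref{fact:body}(a) the left side is at least $\frac2d\log\frac e{e-1}\ge\frac3{4d}\ge\delta_k$. If $u_k\le d/2$, the method chooses $p\ge\lfloor d/u_k\rfloor\ge d/(2u_k)$. Markov's inequality and \eqref{eq:deep} then give $\vol P_{k+1}\le e^{-p}\vol P_k$, so the left side is at least $2p/d\ge1/u_k\ge\delta_k$. This proves \eqref{eq:drop}.

Since $\delta_k\le3/8$, equations \eqref{eq:phi} and \eqref{eq:drop} yield
\[
\Phi(u_k)-\Phi(u_{k+1})\ge\Phi(u_k)-\Phi(e^{-\delta_k}u_k)
\ge\delta_k\left(\frac{e^{\delta_k}}{u_k}+\frac1d\right)^{-1}\ge\frac{e^{-\delta_k}}4\ge\frac16.
\]
The other iterations do not increase the potential. As $u_0=4C_0^2\rho^2N^{2/d}$, we conclude that
\[
\frac N{18}\le\Phi(u_0)\le4C_0^2\,\Phi(\rho^2)+2\log N.
\]
Because $\Phi(\rho^2)\ge\Phi(1)\ge1/2$, this gives $N+1\le C\Phi(\rho^2)$.
\end{proof}

\subsection{Lower Bound}

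We first show that no convex set of a given volume forces much deeper cuts than a centroid body does.

\begin{lemma}\label{lem:escape}
Put $c_1=c_*/9$ and $C_1=\log(8\beta^2)$. Let $P$ be a convex body, let $1\le p\le d$, and let $Q$ be a nonempty compact convex set with $(\vol Q/\vol P)^{1/d}\le c_1\sqrt{p/d}$. Then some closed half-space $H$ disjoint from $Q$ satisfies $\vol(P\cap H)\ge e^{-C_1p}\vol P$.
\end{lemma}
\begin{proof}
By Facts~\ref{fact:zp} and~\ref{fact:body}(c), $Q-Q$ has smaller volume than $\frac12Z_p(P)$. Hence $h_{Q-Q}(g)<\frac12h_{Z_p(P)}(g)$ for some $g\ne0$. Let $[m-w,m+w]$ be the range of $\inp g\cdot$ on $Q$, so that $2w=h_{Q-Q}(g)$. Put $Y=\inp gX-m$, with $X$ uniform on $P$. Then
\[
w<\tfrac14\norm{Y-\E Y}_{L_p}\le\tfrac12\norm Y_{L_p}.
\]
So both half-spaces $\{z:\pm(\inp gz-m)\ge\frac12\norm Y_{L_p}\}$ miss $Q$. The Paley--Zygmund inequality for $|Y|^p$ and Fact~\ref{fact:lc}(a) give
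\[
\Prob\left(|Y|\ge\tfrac12\norm Y_{L_p}\right)\ge(1-2^{-p})^2\beta^{-2p}\ge\tfrac14\beta^{-2p}.
\]
One of the two half-spaces therefore contains at least a fraction $\frac18\beta^{-2p}\ge e^{-C_1p}$ of $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The adversary keeps $P_k=K\cap H_1\cap\dots\cap H_k$ and $u_k=(\vol P_k/V)^{2/d}$, with $u_0=\rho^2$. If $u_k\ge c_1^{-2}$, Lemma~\ref{lem:escape} applies to $P_k$ and the next query with
\[
p=\max\{1,\ d/(c_1^2u_k)\}\in[1,d].
\]
Let $H_{k+1}$ be the resulting half-space. With $C_2:=2C_1c_1^{-2}$,
\[
\log u_k-\log u_{k+1}\le\frac{2C_1p}d\le C_2\left(\frac1{u_k}+\frac1d\right),
\]
and \eqref{eq:phi} gives $\Phi(u_{k+1})\ge\Phi(u_k)-C_2$.

Let $n=\lfloor\Phi(\rho^2)/C_2\rfloor$. By induction, $u_k\ge\Phi(u_k)\ge(n-k)C_2\ge c_1^{-2}$ for every $k<n$. The adversary thus survives $n$ rounds with $P_n\ne\emptyset$. By Lemma~\ref{lem:realize}, at least $\max\{1,n\}\ge\Phi(\rho^2)/(2C_2)$ queries are needed.
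\end{proof}

\section{Norms Induced by an Inner Product}

\begin{proof}[Proof of Theorem~\ref{thm:ell}(i)]
Keep $P_k$, $b_k$ and $v_k$ as in Section~\ref{sec:alg}. For a parameter $s_k\in[2,d+1]$, put $D_k=s_kZ_2(P_k)$, and let $B_k$ be the ellipsoid with
\[
h_{B_k}(g)^2=2h_{D_k}(g)^2+2\inp g{v_k}^2.
\]
It contains $D_k+[-v_k,v_k]$ and is contained in $\sqrt2$ times this set. As long as the iterates are not optimal, the first inclusion gives \eqref{eq:deep} at every step. The second, with \eqref{eq:incl}, gives
\[
\norm{x_{k+1}}\le\norm{x_k}+\sqrt2\,\big(4(d+1)+\norm{x_k}+2\big)\le3\norm{x_k}+10d.
\]
Hence $\norm{x_k}\le5d(3^k-1)$, and Lemma~\ref{lem:local} gives $v_k\in10d(d+1)3^kD_k$. Put $y_k=(\vol P_k/V)^{1/d}$. By Lemma~\ref{lem:segment} and Fact~\ref{fact:zp}, there is an absolute constant $C_3$ such that
\[
(\vol B_k/V)^{1/d}\le C_3s_ky_k/\sqrt d\qquad\text{for all }k\le d.
\]

Assume $\rho\le\sqrt d/(8C_3)$, and choose $s_k=\min\{d+1,\sqrt d/(C_3y_k)\}$. Since $y_k\le2\rho$, we have $s_k\ge2$. The rule stops if the ball is undefined or exceeds the budget. For $k\le d$, this can only happen when $x_k$ is optimal.

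If $s_k=d+1$, the ball contains $P_k$ by Fact~\ref{fact:body}(b), and $x_{k+1}$ is optimal. Otherwise, if $x_{k+1}$ is not optimal, Fact~\ref{fact:lc}(b) and \eqref{eq:deep} give $\vol P_{k+1}\le e^{-s_k/2}\vol P_k$. Thus
\[
y_{k+1}\le e^{-s_k/(2d)}y_k\le\left(1-\frac{s_k}{4d}\right)y_k=y_k-\frac1{4C_3\sqrt d}.
\]
As $y_0=2\rho$ and $y_k>0$, there are fewer than $8C_3\rho\sqrt d\le d$ such steps.
\end{proof}

For the lower bound, the adversary keeps a small set of candidate solutions and moves it away from each ellipsoid. The moves are parallel to all earlier cuts, and their sum is short in the $\ell_1$ norm.

\begin{proof}[Proof of Theorem~\ref{thm:ell}(ii)]
Let $U$ be the Euclidean unit ball, and let $\omega_j$ be the volume of the Euclidean unit ball of $\R^j$. Put
\[
r=\frac1{2\rho\sqrt d},\qquad A=1600,\qquad
n=\left\lfloor\min\left\{\frac{\rho\sqrt d}{12A},\ \frac d{2\log(12d)}\right\}\right\rfloor.
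\]
We may assume $n\ge1$. We have $rU\subseteq\frac12K$. Since $\vol K=2^d/d!\le(2e/d)^d$ and $\omega_d\ge(2/\sqrt d)^d$, we also have $V\le(6r)^d\omega_d$.

Starting from $a_0=0$ and $P_0=rU$, the adversary maintains a point $a_k$ and a convex body $P_k$ with
\[
P_k\subseteq(a_k+rU)\cap H_1\cap\dots\cap H_k,\qquad\vol P_k\ge4^{-k}r^d\omega_d.
\]
Let $k<n$, and let $Q$ be the next ellipsoid or point. Write its semi-axes as $r\sigma_1\le\dots\le r\sigma_d$, so that $\prod_j\sigma_j\le6^d$. Let $F_j$ be the span of the $j$ shortest axes.

\emph{Case 1: in some direction, the width of $Q$ is at most $1/(3d)$ times the width of $P_k$.}
The body $P_k$ contains the two cones joining any section orthogonal to this direction to the extreme points in this direction. Hence the marginal density of its uniform distribution is at most $d$ divided by its width. The slab spanned by $Q$ therefore contains at most a third of $P_k$. Some closed half-space $H_{k+1}$ disjoint from the slab contains at least a quarter of $P_k$. Set $P_{k+1}=P_k\cap H_{k+1}$ and $a_{k+1}=a_k$.

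\emph{Case 2: there is no such direction.}
Then $P_k-P_k\subseteq3d(Q-Q)$. We first show that
\begin{equation}\label{eq:axis}
\sigma_j\le A\sqrt{j/d}\qquad\text{for some }j>2n.
\end{equation}
Put $m=2n\le d/2$. Bound $\vol P_k$ by the product of the volumes of its projections onto $F_m$ and $F_m^\perp$. Since $\omega_m\omega_{d-m}\le2^{d/2}\omega_d$, this gives
\[
4^{-n}\le2^{d/2}(6d)^{2n}\prod_{j\le m}\sigma_j.
\]
As $(12d)^{2n}\le e^d$, we get $\prod_{j\le m}\sigma_j\ge4^{-d}$, and so $\prod_{j>m}\sigma_j\le24^d$. If \eqref{eq:axis} failed, the last product would be at least $A^{d/2}(d!/d^d)^{1/2}\ge(A/e)^{d/2}>24^d$. This proves \eqref{eq:axis}.

Fix such a $j$. Let $W$ be the orthogonal complement of the normals of $H_1,\dots,H_k$, and let $F=F_j\cap W$. Then $\dim F\ge j-n\ge j/2$. For the standard basis vectors $e_i$,
\[
\sum_{i=1}^d\norm{\pi_Fe_i}_2^2\ge\frac j2,\qquad
\sum_{i=1}^d\left(1+\frac dn\norm{\pi_{W^\perp}e_i}_2^2\right)\le2d.
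\]
Hence some $i$ satisfies $\norm{\pi_Fe_i}_2^2\ge\frac j{4d}\big(1+\frac dn\norm{\pi_{W^\perp}e_i}_2^2\big)$. Define
\[
g=\frac{\pi_Fe_i}{\norm{\pi_Fe_i}_2},\qquad
\tau=\frac{3r\sigma_j}{\norm{\pi_Fe_i}_2},\qquad
z=\tau\pi_{W^\perp}e_i,\qquad w=\tau e_i-z\in W.
\]
Then $\inp gw=3r\sigma_j>0$, and \eqref{eq:axis} gives $\tau^2+\frac dn\norm z_2^2\le36A^2r^2$. In particular,
\begin{equation}\label{eq:shift}
\tau\le6Ar,\qquad\norm z_2\le6Ar\sqrt{n/d}.
\end{equation}

Since $g$ is a unit vector in $F_j$, the range $J$ of $\inp g\cdot$ on $Q$ is an interval of length at most $2r\sigma_j$. Let $\mu$ be the median of $\inp g\cdot$ on $P_k$. If $\mu\notin J$, set $\varepsilon=0$. If $\mu\in J$, both numbers $\mu\pm3r\sigma_j$ lie outside $J$. In that case choose $\varepsilon\in\{-1,1\}$ so that $\varepsilon z$ has nonpositive inner product with the sum of the vectors $\varepsilon z$ from earlier rounds.

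Either way, the median of $\inp g\cdot$ on $P_k+\varepsilon w$ lies outside $J$. So a closed half-space $H_{k+1}$ disjoint from $Q$ contains half of $P_k+\varepsilon w$. Set $P_{k+1}=(P_k+\varepsilon w)\cap H_{k+1}$ and $a_{k+1}=a_k+\varepsilon w$. The earlier constraints still hold, because $w\in W$.

\emph{The candidates end in $K$.}
We have $a_n=\sum\varepsilon\tau e_i-\sum\varepsilon z$, where the sums run over the rounds in Case 2. By \eqref{eq:shift}, the first sum has $\ell_1$ norm at most $6Arn$. By the choice of signs,
\[
\Big\|\sum\varepsilon z\Big\|_1\le\sqrt d\,\Big(\sum\norm z_2^2\Big)^{1/2}\le6Arn.
\]
Thus $\norm{a_n}_1\le12Arn\le1/2$, and $P_n\subseteq a_n+rU\subseteq K$. Lemma~\ref{lem:realize} completes the proof.
\end{proof}

\section{Randomized Norm Design}

\subsection{Upper Bound}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rand}]
After a linear change of variables, $\mathcal E$ is the Euclidean unit ball. A Euclidean ball of radius $r=1/(\kappa\rho)\le1$ then has volume $V$. Let $z$ minimize $f$ on the Euclidean sphere of radius $r$ around $x_\star$.

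If $f(y)\le f(z)$, then $y+r\mathcal E$ contains a minimizer. This is clear if $\norm{y-x_\star}_2\le r$. Otherwise the segment from $x_\star$ to $y$ crosses the sphere, so $f(z)\le(1-\tau)f_\star+\tau f(y)$ for some $\tau\in(0,1)$. This forces $f(y)=f_\star$. It therefore suffices to make one query with value at most $f(z)$, and to finish with a Euclidean ball around the best point found.

Draw a standard Gaussian vector $\gamma$. For $s\in\R$, let
\[
Q_s=\{x:|\inp\gamma x-s|\le\eta,\ \norm{\pi_{\gamma^\perp}x}_2\le2\},\qquad\varphi(s)=\min_{Q_s}f,
\]
where $\eta>0$ is chosen so that $\vol Q_s=V$. Each $Q_s$ is a norm ball. The function $\varphi$ is convex, and equals $f_\star$ at $s_\star=\inp\gamma{x_\star}$. If $s$ lies between $s_\star$ and $\inp\gamma z$, then $Q_s$ meets the segment $[x_\star,z]$, so $\varphi(s)\le f(z)$.

The points $x_\star$ and $z$ do not depend on $\gamma$. So with probability at least $1-\frac1{36}-\frac16>\frac23$,
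\[
|s_\star|\le6\qquad\text{and}\qquad|\inp\gamma{z-x_\star}|\ge r/6.
\]
Query $s=\pm6$, and run ternary search for $\varphi$ on $[-6,6]$ until the interval has length at most $r/6$. This takes $O(\log(2/r))$ queries. Assume the event above holds. Unless some query already returns the value $f_\star$, convexity keeps $s_\star$ in the interval. One of the final endpoints then lies between $s_\star$ and $\inp\gamma z$, and both endpoints have been queried.
\end{proof}

\subsection{Lower Bound}

The hard objective is built along a random path with geometrically shrinking increments. With constant probability, an answer computed from an initial part of the path is also correct for the whole path.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rand}]
Let $q\in(0,1/4)$ be a small absolute constant, fixed below. Let $N\ge1$ and $n=100N$, and suppose $\rho\ge q^{-(n+1)}$. We construct a random objective, with a rule for breaking ties, on which every deterministic method with $N$ queries fails with probability at least $1/2$. By averaging over the random choices of a method, no randomized method with $N$ queries succeeds. This gives the claimed bound.

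\emph{Step 1: the objective.}
Let $\xi_1,\dots,\xi_n$ be independent and uniform in $K$. For $0\le i\le n$, put
\[
a_i=\sum_{l=1}^iq^l\xi_l\in K,\qquad w_i=\big(1+20(d+1)q^{-n}\big)^{-i}.
\]
For $1\le m\le n$, define
\[
f_m(x)=\min\Big\{\sum_{i=0}^m\alpha_iw_i+\Big\|x-\sum_{i=0}^m\alpha_ia_i\Big\|:\ \alpha_i\ge0,\ \sum_{i=0}^m\alpha_i=1\Big\}.
\]
This is the largest $1$-Lipschitz convex function that is at most $w_i$ at $a_i$ for all $i\le m$. Hence $f_m\ge f_n$, and $\min f_m=f_m(a_m)=w_m$. Since $\norm{a_i-a_m}\le1$, the point $\sum_i\alpha_ia_i$ is within $1-\alpha_m$ of $a_m$. The triangle inequality then gives
\begin{equation}\label{eq:sharp}
f_m(x)\ge w_m+(w_{m-1}-w_m)\norm{x-a_m}.
\end{equation}
The objective is $f=f_n$.

\emph{Step 2: simulated runs.}
Fix a deterministic method, and regard its output as query number $N+1$, consisting of a single point. For each fixed set $I\subseteq\{1,\dots,n-1\}$ with $|I|\le N$, simulate the method through levels $m=1,\dots,n$ as follows.

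At level $m$, let $Q^m$ be the pending query. By a fixed measurable rule, select a minimizer $y_m$ of $f_m$ on $Q^m$, and $g_m\in\partial f_m(y_m)$ with $\inp{g_m}{x-y_m}\ge0$ for all $x\in Q^m$. If $m\in I$, pass $(y_m,f_m(y_m))$ to the method, which issues its next query. Otherwise the query stays pending. Thus $Q^m$ depends only on $\xi_1,\dots,\xi_{m-1}$, and $g_m$ depends only on $\xi_1,\dots,\xi_m$.

Put $\sigma_m=h_{Z_2(K)}(g_m)$, and $\zeta_{m,l}=\inp{g_m}{\xi_l}/\sigma_m$ for $l>m$. If $g_m=0$, use a fixed nonzero vector in its place in these two definitions. Conditionally on $\xi_1,\dots,\xi_{l-1}$, the variable $\zeta_{m,l}$ is symmetric and log-concave, with variance one. Call a level $m<n$ \emph{good} if
\[
a_m\notin Q^m,\qquad\zeta_{m,m+1}\le-\tfrac1{10},\qquad
\zeta_{m,l}\le\tfrac1{20}(2q)^{-(l-m-1)}\quad\text{for }m+2\le l\le n.
\]

\emph{Step 3: the answer at a good level is correct for $f$.}
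At a good level $y_m\ne a_m$, so \eqref{eq:sharp} and the subgradient inequality give $\norm{g_m}_\star\ge w_{m-1}-w_m$. By Fact~\ref{fact:body}(b), $\sigma_m\ge\norm{g_m}_\star/(d+1)\ge20q^{-n}w_m$. For $i>m$, it follows that
\[
\inp{g_m}{a_i-a_m}\le\sigma_mq^{m+1}\Big(-\frac1{10}+\frac1{20}\sum_{j\ge1}2^{-j}\Big)\le-w_m.
\]
The affine function $\ell(x)=f_m(y_m)+\inp{g_m}{x-y_m}$ is $1$-Lipschitz and lies below $f_m$. So $\ell(a_i)\le w_i$ for $i\le m$, and the last display gives $\ell(a_i)\le0$ for $i>m$. Hence $\ell\le f$. On $Q^m$ we obtain
\[
f\ge\ell\ge f_m(y_m)\ge f(y_m).
\]
Therefore $y_m$ minimizes $f$ on $Q^m$, and $f(y_m)=f_m(y_m)\ge w_m>f_\star$.

\emph{Step 4: there are many good levels.}
Let $S_l$ be the indicator of $\zeta_{l-1,l}\le-1/10$, and $T_l$ the indicator of $a_l\in Q^l$. Let $J_l$ be the number of $m\le l-2$ with $\zeta_{m,l}>\frac1{20}(2q)^{-(l-m-1)}$. The number $G$ of good levels satisfies
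\[
G\ge-T_1+\sum_{l=2}^n(S_l-T_l-J_l).
\]
Condition on $\xi_1,\dots,\xi_{l-1}$. Fact~\ref{fact:lc}(b), the volume budget and Chebyshev's inequality give, respectively,
\[
\Prob(S_l=1)\ge\tfrac25,\qquad
\Prob(T_l=1)\le(\rho q^l)^{-d}\le q,\qquad
\Prob(J_l\ge j)\le400\sum_{i\ge j}(2q)^{2i}\quad(j\ge1).
\]
For a small enough absolute $q$, the conditional expectations therefore satisfy
\[
\E\,2^{T_l+J_l-S_l}\le\E\,2^{-S_l}+\E\big(2^{T_l+J_l}-1\big)\le\tfrac45+O(q)\le\tfrac9{10}.
\]
Iterating gives $\E\,2^{-G}\le2(0.9)^{n-1}$, and so $\Prob(G\le N)\le2^{N+1}(0.9)^{n-1}$. There are at most $(en/N)^N=(100e)^N$ sets $I$, and
\[
(100e)^N\,2^{N+1}(0.9)^{100N-1}<\tfrac12.
\]
So with probability at least $1/2$, the run for \emph{every} $I$ has more than $N$ good levels.

\emph{Step 5: the actual run.}
Fix $\xi_1,\dots,\xi_n$. Whether level $m$ is good depends on $I$ only through $I\cap\{1,\dots,m-1\}$. The oracle goes through the levels in order and answers each query at the next good level. If no good level remains, it returns any minimizer of $f$ on the query, with its value. By Step 3, all its answers are valid for $f$.

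This run agrees, while levels remain, with the simulation in which $I$ is the set of levels used for the first $N$ answers. On the event of Step 4, that simulation has more than $N$ good levels. So all $N$ queries are answered at good levels, and a further good level occurs while the output is pending. By Step 3, the output has value larger than $f_\star$.
\end{proof}

\end{document}
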